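# An Asymptotic Piecewise Linear Law for Worst-Case Load Monitoring Accuracy under Laplace Noise and Sparse Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace noise makes smart meter data differentially private, but the parameter $\epsilon$ does not say how well non-intrusive load monitoring (NILM) can still recover the appliance states. We study the highest accuracy over all algorithms and all appliance powers up to $P_{\max}$. The model has horizon $T$ and $N$ independent on/off Markov appliances whose transition probabilities are within a constant factor of $p$. As $p\to0$, $Np\to\infty$ and $pT\to\infty$, this accuracy is within $o(1)$ of an explicit piecewise linear function of $\ln(1+\epsilon P_{\max}/\Delta f)$, where $\Delta f$ is the sensitivity. The rate-distortion bound misses the scale of this law by a factor of order $\ln(1/p)$. For one-shot inference with a common switching probability $p\le1/80$, we prove a non-asymptotic linear bound that is tight as $Np\to\infty$. It rests on an entropy inequality that, for such $p$, extends the Ancheta–Massey bound from binary linear codes to sums in any abelian group. At $p=1/2$ the linear law fails.

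## I. Introduction

A smart meter reports only the total load of a building. NILM algorithms use this total to infer which appliances are running [2], and hence what the occupants are doing. A standard defence is to add noise calibrated for differential privacy (DP) [3]. A consumer who is offered a value of $\epsilon$ then needs to know what it guarantees about the appliances.

Wang, Zhang, Lu and Wu [1] proposed to answer this question by expressing NILM accuracy as a function of $\epsilon$. They derived upper and lower bounds for a compressive sensing decoder. The bounds do not match, and the multi-shot upper bound tends to one as the horizon grows. In experiments, they found that the accuracy of seven different algorithms is roughly piecewise linear in $\ln\epsilon$. They left tighter bounds and an analysis of individual appliances open.

A privacy guarantee should hold against every algorithm, whatever the powers of the appliances happen to be. We find the best such guarantee for many sparsely switching Markov appliances, and it is asymptotically piecewise linear on this logarithmic scale. The noise level fixes a budget, and each appliance has a price. Removing a fraction of the errors on an appliance costs at least the same fraction of its price.

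### A. Related Works

The additive factorial hidden Markov model is a standard model for NILM [4], and DP mechanisms for metering go back at least to [5]. Dong *et al.* [6] bound the probability of distinguishing given load scenarios. Farokhi [7] gives a Cramér–Rao bound for unbiased estimates of start times. Recent reconstruction bounds under DP concern training records [9] and repeated aggregate queries [10]. These results do not determine the optimal accuracy of state inference.

Pöchacker *et al.* [8] view the total load as a code. They suggest that its *proficiency*, the ratio of its entropy to that of the states, may bound the detection rate of NILM. We prove a precise form of this suggestion for sparse sources and show that this form fails for unbiased ones.

The closest mathematical results concern linear source coding. Merhav [11] studies lossless compression by subset sums. Massey [12] asked whether an $\mathbb F_2$-linear lossy encoder of Bernoulli($p$) bits can do better than describing some bits exactly and dropping the others. Ancheta [13] showed that it cannot for $p=1/2$, and Y. Wu [14] recently did so for all $p<1/2$. That proof bounds the entropy of each fibre of the encoder by a multiple, depending only on $p$, of its Bayes error. Over the integers no such bound holds: given that $N$ bits sum to one, their entropy is $\ln N$ and their total Bayes error is one. The results in [13], [14] also do not cover sources with memory.

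Several of our tools are known. Integrating over a random subset of inputs is the idea behind area theorems in coding [15], [16]. We also use the submodularity of the entropy of sums [17], the variance drop argument of [18], [19], and a small-set estimate of the type proved by Talagrand [20]. The achievability proofs use standard random hashing. The new results are the converses.

### B. Our Contributions

- *One-shot NILM:* For a common switching probability $p\le1/80$, we prove an entropy inequality for weighted sums in any abelian group (Theorem 1). It gives a linear accuracy bound that is tight as $Np\to\infty$ (Theorem 2).
- *Multi-shot NILM:* For independent Markov appliances with small, comparable transition probabilities, we prove a budget inequality on the accuracies of the individual appliances (Theorem 3). It holds for all powers and all algorithms, and it does not weaken as $T$ grows.
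- *The piecewise linear law:* In the same model, Laplace noise attains the resulting accuracy bound for suitable powers as $p\to0$, $Np\to\infty$ and $pT\to\infty$ (Theorem 4).

Section II formulates the problem. Sections III and IV treat one-shot and multi-shot inference. Section V gives case studies, including the failure of the law without sparsity, and Section VI concludes. All proofs are in the Appendix.

## II. Problem Formulation

Logarithms are natural, and $h$ denotes the binary entropy function.

### A. Non-intrusive Load Monitoring Problem

Appliance $i\in\{1,\dots,N\}$ has power $P_i\in(0,P_{\max}]$ and state $X_{i,t}\in\{0,1\}$. We call the vector of powers a *household*. The load is

$$y_t=\sum_{i=1}^N P_iX_{i,t},\qquad t=0,\dots,T.$$

The processes $(X_{i,t})_{t\in\mathbb Z}$ are independent stationary Markov chains. Appliance $i$ turns on with probability $q_i^+$ and turns off with probability $q_i^-$. *Slot* $t$ is the transition from time $t-1$ to time $t$. Define

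$$q_i=\max(q_i^+,q_i^-),\qquad \mu_i=\frac{\min(q_i^+,q_i^-)}{q_i^++q_i^-},\qquad p_i=2\mu_iq_i .$$

Thus $\mu_i$ is the error of always guessing the more likely state, and $p_i$ is the probability of a switch in a given slot.

**Assumption 1** (Sparsity). For some $p\le1/80$ and a constant $\kappa\ge1$, all $q_i^\pm$ lie in $[p/\kappa,p]$, and $Np\ge1$.

We write $U=Np$ and $L=\ln(1/p)$. Constants in $O(\cdot)$ depend only on $\kappa$.

**Remark:** $U$ is the order of the number of switches per slot, so this is a stochastic form of the sparsity assumption in [1]. The average switching frequencies of the three datasets in [1] lie between $0.14\%$ and $1.03\%$.

### B. Privacy and Inference Accuracy

The Laplace mechanism adds independent Laplace noise of scale $\lambda=\Delta f/\epsilon$ to each reading. Our upper bounds apply to a larger class of mechanisms.

**Definition 1.** A mechanism $\mathscr B$ on $\mathbb R^{T+1}$ is *admissible* if, for all $y,y'$,

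$$d_{\rm TV}\big(\mathscr B(y),\mathscr B(y')\big)\le \|y-y'\|_1/\lambda. \tag{1}$$

This holds whenever likelihood ratios are at most $\exp(\|y-y'\|_1/\lambda)$, which is the metric form of $\epsilon$-DP [22]. In particular it holds for the Laplace mechanism. We define the *budget*

$$B=\ln\Big(1+\frac{\epsilon P_{\max}}{\Delta f}\Big).$$

A NILM algorithm knows the powers, the transition probabilities, the initial state vector $X_0$ and the entire output of the mechanism. From its estimates $\hat X_{i,t}$ we define

$$e_i=\frac1T\sum_{t=1}^T\Pr(\hat X_{i,t}\ne X_{i,t}),\qquad \alpha=1-\frac1N\sum_ie_i .$$

This is the expected accuracy used in [1]. For given transition probabilities, the *worst-case accuracy* $\alpha^*$ is the supremum of $\alpha$ over households, admissible mechanisms and algorithms.

## III. One-shot NILM with DP

In one-shot inference, $T=1$ and $q_i^\pm=p$ for all $i$. The task is to recover the switch indicators $\Delta_i=|X_{i,1}-X_{i,0}|$, which are independent Bernoulli($p$) variables.

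### A. An Entropy Inequality for Sums

Both of our converses divide the entropy of a sum among its summands. Let $Z_1,\dots,Z_N$ be independent, finitely supported random elements of an abelian group, and put $Z_D=\sum_{j\in D}Z_j$. For $\theta\in[0,1]^N$, let the random set $D$ contain each $j$ independently with probability $\theta_j$. Define

$$\Phi(\theta)=\mathbf E_D\,H(Z_D),\qquad I_i(\theta)=\mathbf E_D\,I(Z_i;Z_{D\cup\{i\}}).$$

The following lemma is standard.

**Lemma 1.** We have $\partial_i\Phi=I_i$. If $\theta'\le\theta$ coordinatewise, then

$$\Phi(\theta)-\Phi(\theta')\ge\sum_i(\theta_i-\theta_i')I_i(\theta).$$

An estimator that works on the whole sum can be improved on a partial sum by averaging over the missing summands. Quantifying this improvement gives our first theorem.

**Theorem 1.** Let $\Delta_1,\dots,\Delta_N$ be independent Bernoulli($p$) variables with $0<p\le1/80$. Let $V=\sum_ig_i\Delta_i$, where the $g_i$ belong to any abelian group. Let $e_i^V$ be the least error probability in guessing $\Delta_i$ from $V$. Then

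$$H(V)\ge h(p)\sum_{i=1}^N\Big(1-\frac{e_i^V}{p}\Big).$$

**Remark:** Equality holds when $V$ determines some of the bits and does not depend on the others. In the language of [8], the fraction of blind-guessing errors that an algorithm can remove is at most the proficiency $H(V)/(Nh(p))$.

### B. Tight Bounds for One-shot NILM

**Theorem 2.** Consider one-shot inference with $p\le1/80$. Every household, admissible mechanism and algorithm satisfy

$$\alpha\le1-p+p\,\frac{B+4\ln N}{Nh(p)}+\frac1{N^2}. \tag{2}$$

If $U\ge1$, then

$$\alpha^*=1-p+p\min\Big\{1,\frac{B}{Nh(p)}\Big\}+O(pU^{-1/3}). \tag{3}$$

The value (3) is achieved by the Laplace mechanism on a household with all powers in $[P_{\max}/2,P_{\max}]$.

## IV. Multi-shot NILM with DP

### A. From Coarse Timing to Exact Timing

An appliance keeps its state for about $1/p$ slots. To estimate the states well, an algorithm only needs each switching time to within a small multiple of $1/p$. This takes a constant number of nats per switch, whereas the exact time takes about $L$ nats. We show that a meter cannot make use of this saving.

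The reason is visible in the following *slot experiment*. Fix integers $g_1,\dots,g_N$, an even number $n$, and $\theta\in[0,1]^N$. Draw $D$ as above. Draw independent uniform signs $\sigma_j\in\{\pm1\}$ and slots $\tau_j\in\{1,\dots,n\}$. The observer sees $D$, the signs of its members, and

$$V_s=\sum_{j\in D:\ \tau_j=s}\sigma_jg_j,\qquad s=1,\dots,n.$$

Given $i\in D$, let $\pi$ be the posterior law of $\tau_i$, and put

$$A_i(\theta)=\mathbf E\Big|\sum_{s\le n/2}\pi_s-\sum_{s>n/2}\pi_s\Big|,\qquad I_i(\theta)=\ln n-\mathbf E\,H(\pi).$$

The best guess of the half containing $\tau_i$ errs with probability $(1-A_i(\theta))/2$. For fixed signs, $V$ is a sum of independent vectors in $\mathbb Z^n$. Averaging over the signs shows that Lemma 1 holds for this $I_i$, with $\Phi(\theta)=H(V\mid D,\sigma)$.

**Lemma 2.** For $1\le M<n$,

$$A_i(\theta)\le\frac{I_i(\theta)+\ln2}{\ln(n/M)}+\frac1{\sqrt M}.$$

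So an advantage $A$ on a single bit of the switching time forces the observer to learn about $A\ln n$ nats.

### B. The Budget Inequality

Define the *exposure* of appliance $i$ by $a_i=\max\{0,1-e_i/\mu_i\}$. It is zero for blind guessing and one for perfect recovery. Put

$$\eta=\frac{\ln L}{L}+U^{-1/3}+\frac1{pT}.$$

**Theorem 3.** Under Assumption 1, every household, admissible mechanism and algorithm satisfy

$$\sum_{i=1}^Nh(p_i)\,a_i\le B+O(\eta UL).$$

The total price $\sum_ih(p_i)$ is of order $UL$, so $\eta$ is a relative error. To prove the theorem, we fix a time and group the appliances by the distance to their nearest switch. Each group forms a slot experiment. The groups thin out geometrically, which makes the increments in Lemma 1 telescope.

### C. The Piecewise Linear Law

Theorem 3 leads to the fractional knapsack problem

$$F(B)=\max\Big\{\sum_i\mu_ia_i:\ a\in[0,1]^N,\ \sum_ih(p_i)a_i\le B\Big\}.$$

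The function $F$ is concave and piecewise linear. Its slopes are the ratios $\mu_i/h(p_i)$ in decreasing order, followed by zero. The slope can change only at the corresponding partial sums of the prices $h(p_i)$.

**Theorem 4.** Under Assumption 1, uniformly in $\epsilon$,

$$\alpha^*=1-\frac1N\sum_i\mu_i+\frac1NF\Big(\ln\Big(1+\frac{\epsilon P_{\max}}{\Delta f}\Big)\Big)+O(\eta).$$

This value is achieved by the Laplace mechanism on a household with all powers in $[P_{\max}/2,P_{\max}]$. In particular, if $q_i^\pm=p$ for all $i$, then

$$\alpha^*=\frac12+\frac12\min\Big\{1,\frac B{Nh(p)}\Big\}+O(\eta). \tag{4}$$

**Remark:** The decoder in the proof reads the direction of each switch as well as its source. An error is therefore corrected at the next decoded switch of that appliance. This avoids the cascading failure discussed in [1].

## V. Case Studies

### A. Breaking Points

Let half the appliances have $q_i^\pm=p$ and the other half $q_i^\pm=p/4$. With $R=B/(UL)$, Theorem 4 gives

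$$\alpha^*=\min\Big\{\frac12+2R,\ \frac{11}{16}+\frac R2,\ 1\Big\}+O(\eta).$$

The slow appliances are exposed first. In general $\mu_i/h(p_i)\sim1/(2q_iL)$ as $p\to0$, so each slope is proportional to the mean duration of the appliance's less likely state.

### B. Comparison with the Rate-Distortion Bound

Let $q_i^\pm=p$ and fix $\gamma\in[p,1/2)$. An unrestricted encoder could describe the state vector once every $\lfloor\gamma/p\rfloor$ slots. It would achieve accuracy at least $1-\gamma$ with at most

$$Nh(\gamma)/\lfloor\gamma/p\rfloor=O(U\ln(1/\gamma))$$

nats per slot. Counting information therefore cannot rule out accuracy $1-\gamma$ at a budget of this size. At the same budget, (4) gives $\alpha^*\to1/2$ as $\eta\to0$. The true budget needed for accuracy $1-\gamma$ is larger by a factor of order $L$.

### C. Other Noise Injection Methods

The upper bounds use only (1), so they allow correlated noise and nonlinear processing. The staircase noise [23] used in [1] has a unimodal density with maximum $\sinh(\epsilon/2)/\Delta f$. Hence (2) and Theorem 3 hold for it with $\epsilon$ replaced by $\sinh(\epsilon/2)$.

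### D. Beyond Sparse Switching

Over $\mathbb F_2$, the inequality of Theorem 1 holds for every $p\le1/2$ [13], [14]. For a meter, some restriction on $p$ is necessary.

**Proposition 1.** Consider one-shot inference with $p=1/2$ and $B=RN$, where $0<R\le1/2$ is fixed. For all sufficiently large $N$,

$$\alpha^*-\frac12=\Theta\Big(\sqrt{R/\ln(1/R)}\Big),$$

with absolute constants.

For small $R$, this is much larger than the order $R$ of a linear law and much smaller than the order $\sqrt R$ allowed by the rate-distortion bound.

## VI. Conclusion

For many independent, sparsely switching Markov appliances with comparable rates, $\epsilon$ has an asymptotically exact worst-case meaning. It sets a budget $\ln(1+\epsilon P_{\max}/\Delta f)$, and exposing appliance $i$ costs $h(p_i)$.

The law describes the worst household, and a particular household or algorithm may lie below it. It limits total exposure and does not protect any one named appliance. The term $\eta$ decays slowly, so Theorem 4 is not a numerical guarantee for a home with ten appliances. The matching decoders use exhaustive search. It remains open to find the law for bounded $U$, and the largest $p$ for which Theorem 1 holds.

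## Appendix

### A. Proof for Lemma 1

The function $\Phi$ is affine in each coordinate, so

$$\partial_i\Phi=\mathbf E_D\big[H(Z_{D\cup\{i\}})-H(Z_{D\setminus\{i\}})\big].$$

Since $H(Z_{D\setminus\{i\}})=H(Z_{D\cup\{i\}}\mid Z_i)$, this equals $I_i$. By data processing, adding an independent summand cannot increase the information about $Z_i$. Hence $I_i$ is nonincreasing in each coordinate. Integrating along the segment from $\theta'$ to $\theta$ proves the inequality. ∎

### B. Proof for Theorem 1

Fix $i$ and write $e=e_i^V\le p$ and $v=p(1-p)$. For a scalar $\theta\in[0,1]$, let $D$ contain each $j\ne i$ independently with probability $\theta$. Let $\pi_\theta$ be the posterior probability of $\Delta_i=1$ given $D$ and the partial sum $g_i\Delta_i+\sum_{j\in D}g_j\Delta_j$. Define

$$m_\theta=\mathbf E\,\pi_\theta(1-\pi_\theta),\qquad \bar m=\int_0^1m_\theta\,d\theta,\qquad \bar H_i=\int_0^1\mathbf E\,h(\pi_\theta)\,d\theta .$$

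Integrating the identity in Lemma 1 along the diagonal gives

$$H(V)=\sum_i\big(h(p)-\bar H_i\big). \tag{5}$$

It therefore suffices to prove

$$\bar H_i\le e\,h(p)/p. \tag{6}$$

If $e=0$, every partial sum determines $\Delta_i$ and (6) is trivial. Assume $e>0$ and put $\ell=\ln(1/e)$.

**Step 1: Averaging an estimator.** Let $f$ be a real function of $V$. Averaging $f(V)$ over the bits outside $D\cup\{i\}$ gives a function of $D$ and the partial sum. Its mean squared error for $\Delta_i$ is therefore at least $m_\theta$.

For $x\in\{0,1\}$, put $r_x=x-f(xg_i+\sum_{j\ne i}g_j\Delta_j)$. Expand $r_x$ in the orthonormal basis

$$\chi_A=\prod_{j\in A}\frac{\Delta_j-p}{\sqrt v},\qquad i\notin A.$$

The averaging keeps exactly the terms with $A\subseteq D$. Hence

$$m_\theta\le\mathbf E_{x\sim{\rm Bern}(p)}\sum_A\theta^{|A|}\,\hat r_x(A)^2. \tag{7}$$

**Step 2: A variance bound.** Put $\rho^2=\operatorname{Var}(\pi_1)/v$ and $u=1-\rho^2=m_1/v$. Since $\operatorname{Cov}(\pi_1,\Delta_i)=\operatorname{Var}(\pi_1)$, we have

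$$\mathbf E[\pi_1-p\mid\Delta_i]=\rho^2(\Delta_i-p),\qquad \mathbf E\operatorname{Var}(\pi_1\mid\Delta_i)=v\rho^2(1-\rho^2).$$

Take $f=p+c(\pi_1-p)$ in (7), and use $\theta^{|A|}\le\theta$ for nonempty $A$. For every real $c$ this gives

$$m_\theta\le v\big[(1-c\rho^2)^2+\theta c^2\rho^2(1-\rho^2)\big]. \tag{8}$$

With $c=1$, integration yields

$$\bar m\le v\,u(1+u)/2. \tag{9}$$

Equations (5) and (8) hold for every $p\in(0,1)$.

**Step 3: A bound for small errors.** We use the logarithmic Sobolev inequality for the Bernoulli($p$) product measure [21]: for every real function $\phi$,

$$\operatorname{Ent}(\phi^2)\le\Lambda\sum_A|A|\hat\phi(A)^2,\qquad \Lambda=\frac{\ln((1-p)/p)}{1-2p}.$$

Here $\operatorname{Ent}(w)=\mathbf E[w\ln w]-\mathbf Ew\,\ln\mathbf Ew$. Since $\Lambda\ge2$, we have $2p\Lambda\ge\ln\frac{1+p}{1-p}$. Together with $\Lambda=\ln\frac{1-p}p+2p\Lambda$, this gives $\exp(\Lambda)\ge1+1/p$.

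Let $f$ be the Bayes decision rule. Then $r_x=\pm1_E$ for an error event $E$ of probability $\beta_x$. We have $(1-p)\beta_0+p\beta_1=e$, so $\beta_x\le e/p$. Define

$$\phi=\sum_A\frac{\hat1_E(A)}{1+|A|}\chi_A,\qquad \Gamma=\sum_A\frac{\hat1_E(A)^2}{1+|A|}.$$

Then $\Gamma=\mathbf E[\phi1_E]=\mathbf E\phi^2+\sum_A|A|\hat\phi(A)^2$.

The function $\psi=\ell1_E-\Lambda$ satisfies $\mathbf E\exp(\psi)\le\exp(-\Lambda)(1+\beta_x/e)\le1$. The variational formula for entropy thus gives $\operatorname{Ent}(\phi^2)\ge\mathbf E[\phi^2\psi]$. Therefore

$$\Lambda\Gamma\ge\Lambda\,\mathbf E\phi^2+\mathbf E[\phi^2\psi]=\ell\,\mathbf E[\phi^21_E].$$

By Cauchy–Schwarz, $\Gamma^2\le\beta_x\mathbf E[\phi^21_E]$. So $\Gamma\le\Lambda\beta_x/\ell$, and integrating (7) gives

$$\bar m\le\Lambda e/\ell. \tag{10}$$

**Step 4: From variance to entropy.** The expansion

$$h(x)=\ln2-\sum_{k\ge1}\frac{(1-4x(1-x))^k}{2k(2k-1)}$$

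shows that $h(x)$ is a concave function of $x(1-x)$. Since $\bar m\le v$, we can write $\bar m=x(1-x)$ with $x\le p$. We may assume $x>0$. Jensen's inequality gives

$$\bar H_i\le h(x)=\bar m\Big(C(x)+\ln\frac1{\bar m}\Big), \tag{11}$$

where

$$C(x)=\frac x{1-x}\ln\frac1x+\frac{1-x}x\ln\frac1{1-x}.$$

On $(0,1/80]$, the first term of $C$ has derivative at least $3$ and the second has derivative at least $-1$. So $C$ increases from $C(0+)=1$. We also use that $m(c+\ln(1/m))$ increases in $m\in(0,1]$ for fixed $c\ge1$.

**Step 5: The case $\ell\le15L/8$.** Put $b=e/p$ and $d=1-b$. By concavity $m_1\le e(1-e)$, so

$$u\le b(1+d/79)\le1-78d/79.$$

Then (9) gives

$$\bar m\le vb(1+d/79)(1-39d/79)\le vbw,\qquad w=1-0.48d.$$

Let $Q=h(p)/v=C(p)+\ln(1/v)$, so that $Q\ge1+L$. Let $s=\ln(1/b)\le7L/8$. By (11),

$$\bar H_i\le vbw\big(Q+s+\ln(1/w)\big).$$

The right side of (6) is $vbQ$. Since $w\ln(1/w)\le1-w$, it suffices to show $ws\le L(1-w)$. This is trivial if $s=0$. Otherwise

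$$\frac{ws}{1-w}=\frac{13s}{12}+\frac{25}{12}\cdot\frac{s}{\exp(s)-1}.$$

This expression increases with $s$, because $s/(\exp(s)-1)$ has derivative at least $-1/2$. At $s=7L/8$ we have $\exp(s)-1\ge80^{7/8}-1>45$. The expression is then at most $\frac78\big(\frac{13}{12}+\frac{25}{540}\big)L<L$, as required.

**Step 6: The case $\ell>15L/8$.** Since $\Lambda\le40L/39$, the ratio $z=\ell/\Lambda$ is at least $1.828$. By (10), $\bar m\le e/z$. As $e<80^{-15/8}<3\cdot10^{-4}$, we have $x<10^{-3}$ and $C(x)<1.01$. By (11),

$$\frac{\bar H_i}e\le\Lambda+\frac{1.01+\ln z}z\le\Lambda+0.883.$$

Finally, $2p\Lambda\le(\ln80)/39<0.113$. Hence

$$\frac{\bar H_i}e\le\ln\frac{1-p}p+1\le\ln\frac{1-p}p+\frac1p\ln\frac1{1-p}=\frac{h(p)}p .$$

This proves (6) in both cases. ∎

### C. Proof for Theorem 2

**Upper bound.** Condition on $X_0$. Put $\zeta=\lambda/N^3$, $g_i=(1-2X_{i,0})\lfloor P_i/\zeta\rfloor$ and $V=\sum_ig_i\Delta_i$. Replacing $y_1$ by $y_0+\zeta V$ changes it by at most $N\zeta$. By (1), each error probability changes by at most $N^{-2}$.

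After this replacement, the estimates are randomized functions of $V$. So $e_i\ge e_i^V-N^{-2}$. The variable $V$ takes at most $1+\sum_i|g_i|\le N^4\exp(B)$ values. Theorem 1 now gives (2).

If $U\ge1$, then $Nh(p)\ge UL$, $\ln N=L+\ln U=O(U^{2/3}L)$ and $N^{-2}\le p/U$. This gives the upper bound in (3).

**Lower bound.** Fix a set $S$ of appliances. Draw $P_i$ independently and uniformly from $[P_{\max}/2,P_{\max}]$ for $i\in S$, and set $P_i=P_{\max}/2$ otherwise. Use the Laplace mechanism, and write $d_t=(X_{i,t}-X_{i,t-1})_{i\in S}$.

**Lemma 3.** Let $N\ge2$. Let $\mathcal T\subseteq\{0,\pm1\}^S$ be a nonempty set, possibly depending on $X_0$, with $\ln|\mathcal T|\le B-5\ln N$. There is a decoding rule for slot $t$ with the following property. Conditionally on all trajectories, with probability $1-O(N^{-3})$ over the powers and the noise, it returns $d_t$ if $d_t\in\mathcal T$ and returns $0$ otherwise.

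*Proof.* The difference of the two noisy readings is

$$K=\langle P_S,d_t\rangle+jP_{\max}/2+\xi,$$

where $j$ is an integer with $|j|\le N$ and $\xi$ is a difference of two Laplace variables. Call a vector $d$ a *match* if

$$|K-\langle P_S,d\rangle-j'P_{\max}/2|\le2N\lambda$$

for some integer $|j'|\le N$. The rule returns the match in $\mathcal T$ if there is exactly one, and $0$ otherwise.

The true vector is a match except with probability $2\exp(-N)$. For $d\ne d_t$, the variable $\langle P_S,d_t-d\rangle$ is independent of $\xi$ and has density at most $2/P_{\max}$. Since $P_{\max}/\lambda=\exp(B)-1\ge\exp(B)/2$, such a $d$ is a match with probability at most

$$(2N+1)\,8N\lambda/P_{\max}\le48N^2\exp(-B).$$

A union bound over $\mathcal T$ proves the lemma. ∎

For one-shot inference, let $\mathcal T$ consist of the vectors $d$ with

$$-\ln\Pr(d_1=d\mid X_0)\le|S|h(p)+U^{2/3}L+L.$$

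The right side also bounds $\ln|\mathcal T|$. Evaluated at $d_1$, the left side is a sum of independent terms, each at most $L$, with total mean $|S|h(p)$ and total variance $O(UL^2)$. By Chebyshev's inequality, $\Pr(d_1\notin\mathcal T\mid\Delta_i=1)=O(U^{-1/3})$ for each $i\in S$.

Choose $|S|$ as large as possible subject to

$$|S|h(p)+U^{2/3}L+L\le B-5\ln N,$$

and take $S$ empty if this cannot be met. Then $|S|/N\ge\min\{1,B/(Nh(p))\}-O(U^{-1/3})$.

Use Lemma 3 on $S$, and report no switch outside $S$. Each appliance in $S$ has mean error $O(pU^{-1/3}+N^{-3})=O(pU^{-1/3})$. Every other appliance has error $p$. Some choice of powers does at least as well as the average, which proves (3). ∎

### D. Proof for Lemma 2

Permuting the slots preserves the law of the experiment, and permutes the coordinates of both $V$ and $\pi$. So $\pi$ is exchangeable. In the definition of $A_i$, we may therefore replace the two fixed halves by an independent uniform balanced sign vector $\omega\in\{\pm1\}^n$. For fixed $\pi$,

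$$\mathbf E_\omega\Big(\sum_s\omega_s\pi_s\Big)^2=\|\pi\|_2^2-\frac1{n-1}\sum_{s\ne s'}\pi_s\pi_{s'}\le\|\pi\|_2^2 .$$

Thus $A_i(\theta)\le\mathbf E\|\pi\|_2$.

Let $m$ be the total mass of the entries with $\pi_s\ge1/M$. There are at most $M$ such entries. Hence

$$\|\pi\|_2\le m+M^{-1/2},\qquad H(\pi)\le\ln2+m\ln M+(1-m)\ln n.$$

The second inequality gives $\ln(n/M)\,\mathbf Em\le I_i(\theta)+\ln2$. The lemma follows. ∎

### E. Proof for Theorem 3

We may assume that $p$ is below a sufficiently small constant. Otherwise $\eta$ is bounded below, and the claim follows from $\sum_ih(p_i)=O(UL)$. Put

$$r=\lceil1/(pL)\rceil,\qquad n=2r,\qquad \zeta=\lambda/N^3,\qquad g_j=\lfloor P_j/\zeta\rfloor.$$

Then $np\le3/L\le1/2$, $n>L^2$ and $\ln n\le L$.

**Step 1: Grouping by the nearest switch.** Fix a time $t\in\{1,\dots,T\}$. For $k\ge0$, define the set of slots

$$W_k=\{t-(k+1)r+1,\dots,t+(k+1)r\},\qquad m_k=|W_k|=n(k+1).$$

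Let $J_k=W_k\setminus W_{k-1}$, with $W_{-1}$ empty. The set $J_k$ has $r$ slots $s\le t$ and $r$ slots $s>t$.

For $s\in J_k$ and $\sigma=\pm1$, let $E_j(s,\sigma)$ be the event that appliance $j$ switches exactly once in $W_k$, in slot $s$ and direction $\sigma$. For fixed $j$, these events are disjoint over all $k,s,\sigma$.

A switch in a given slot and direction has probability $p_j/2$. In either state, the probability of staying is at least $1-q_j$. Hence

$$\Pr(E_j(s,\sigma))\ge w_{j,k}:=\tfrac12p_j(1-q_j)^{m_k}.$$

When $E_j(s,\sigma)$ occurs, use an independent coin to place $j$ in a set $D_k$ with probability $w_{j,k}/\Pr(E_j(s,\sigma))$. In that case put $\tau_j=s$ and $\sigma_j=\sigma$.

The sets $D_k$ are disjoint. For fixed $k$, appliances enter $D_k$ independently, with probabilities

$$\theta_{j,k}=np_j\varrho_j^{\,k+1},\qquad \varrho_j=(1-q_j)^n.$$

Their slots and signs are independent and uniform. So $D_k$, its signs and the sums $V_s=\sum_{j\in D_k:\tau_j=s}\sigma_jg_j$ form the slot experiment on $J_k$, with parameter $\theta_k=(\theta_{j,k})_j$. This parameter does not depend on $t$.

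We have $nq_j\varrho_j\le1-\varrho_j\le nq_j$ and $p_j=2\mu_jq_j$. Summing the geometric series gives

$$2\mu_j(1-np)\le\sum_k\theta_{j,k}\le1,\qquad \sum_km_k\theta_{j,k}\le\frac n{1-\varrho_j}=O(1/p). \tag{12}$$

**Step 2: Reduction to the slot experiment.** Let $G_k$ consist of:

- the set $D_k$;
- the full trajectories of the appliances outside $D_k$;
- the states of the appliances in $D_k$ at all times up to $t-(k+1)r$ and from $t+(k+1)r$ onward.

These data determine the signs. By the Markov property, the slots $\tau_j$, $j\in D_k$, remain independent and uniform given $G_k$. For $i\in D_k$, guessing $X_{i,t}$ is equivalent to guessing whether $\tau_i\le t$. So, given $i\in D_k$, any guess based on $(G_k,V)$ errs with probability at least $(1-A_i(\theta_k))/2$.

Define $\tilde y$ from $y$ by replacing $P_j$ with $\zeta g_j$ for $j\in D_k$, only at times strictly between $t-(k+1)r$ and $t+(k+1)r$. The rounded load of $D_k$ has increments $V_s$ on $J_k$ and is constant across $W_{k-1}$. Hence $\tilde y$ is a function of $(G_k,V)$. Also $\|y-\tilde y\|_1\le m_kN\zeta$.

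If $(k+1)r\le t$, then $G_k$ contains $X_0$. The algorithm run on $\mathscr B(\tilde y)$ is then a randomized function of $(G_k,V)$. By (1),

$$\Pr(\hat X_{i,t}\ne X_{i,t}\mid i\in D_k)\ge\tfrac12(1-A_i(\theta_k))-m_kN^{-2}.$$

Multiply by $\theta_{i,k}$, sum over these $k$, and average over $t$. Each $k$ is excluded for at most $m_k$ values of $t$. Therefore

$$e_i\ge\frac12\sum_k\theta_{i,k}(1-A_i(\theta_k))-\Big(\frac1T+\frac1{N^2}\Big)\sum_km_k\theta_{i,k}.$$

By (12) and $N^{-2}\le p^2$, this gives

$$2\mu_ia_i\le\sum_k\theta_{i,k}A_i(\theta_k)+O(\eta).$$

Apply Lemma 2 with $M=L^2$. Since $I_i\le\ln n\le L$ and $\ln(n/M)=L-O(\ln L)$, we get $A_i\le I_i/L+O(\eta)$. Writing $\bar I_i=\sum_k\theta_{i,k}I_i(\theta_k)\le L$, we obtain

$$2\mu_ia_i\le\bar I_i/L+O(\eta). \tag{13}$$

**Step 3: Telescoping.** We have

$$\theta_{i,k}-\theta_{i,k+1}=(1-\varrho_i)\theta_{i,k}\ge nq_i(1-np)\theta_{i,k}.$$

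Apply Lemma 1 to $\theta_{k+1}\le\theta_k$ and sum over $k$. Since $\Phi\ge0$,

$$n(1-np)\sum_iq_i\bar I_i\le\Phi(\theta_0).$$

Each of the $n$ integers $V_s$ takes at most $1+2\sum_jg_j\le2N^4\exp(B)$ values. So $\Phi(\theta_0)\le n(B+\ln(2N^4))$. Also $np\sum_iq_i\bar I_i\le3U$ and $\ln N\le L+U$. It follows that

$$\sum_iq_i\bar I_i\le B+O(L+U)=B+O(\eta UL).$$

Multiply (13) by $Lq_i$ and sum over $i$. This gives $L\sum_ip_ia_i\le B+O(\eta UL)$. The bound $h(p_i)\le p_i(L+1+\ln\kappa)$ completes the proof. ∎

### F. Proof for Theorem 4

Every slope of $F$ is at most $\kappa/(2pL)$. Changing $B$ by $O(\eta UL)$ therefore changes $F(B)/N$ by $O(\eta)$. Since $e_i\ge\mu_i(1-a_i)$, the upper bound follows from Theorem 3.

For the lower bound, put $B'=B-c\,\eta UL$, where $c$ is a large constant depending on $\kappa$. If $B'\le0$, blind guessing suffices. Otherwise take the greedy solution for $F(B')$ and drop its fractional coordinate, if it has one. This gives a set $S$ with

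$$\sum_{i\in S}h(p_i)\le B',\qquad \sum_{i\in S}\mu_i\ge F(B')-1\ge F(B)-O(\eta N).$$

Draw the powers as in Appendix C. The signed increment $d_t$ has entropy $H_S=\sum_{i\in S}(h(p_i)+p_i\ln2)$. Let

$$\mathcal T=\big\{d:\ -\ln\Pr(d_t=d)\le H_S+U^{2/3}L+\ln(2\kappa/p)\big\}.$$

For large $c$ we have $\ln|\mathcal T|\le B-5\ln N$, so Lemma 3 applies.

Evaluated at $d_t$, the negative log-probability is a sum of independent terms. Each is at most $\ln(2\kappa/p)$ and has variance $O(pL^2)$. By Chebyshev's inequality, $\Pr(d_t\notin\mathcal T)=O(U^{-1/3})$, even conditionally on the whole trajectory of any one appliance.

Apply Lemma 3 in every slot. For $i\in S$, output the state indicated by the direction of its latest reported switch, or $X_{i,0}$ if none has been reported. For $i\notin S$, output the more likely state.

Fix $i\in S$ and a time $t$. Let $\tau\le t$ be the slot of the latest true switch of $i$. Then $\mathbf E(t-\tau+1)\le\kappa/p\le\kappa N$. The estimate can be wrong in only two ways:

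1. $\tau\ge1$ and $d_\tau\notin\mathcal T$. This has probability $O(U^{-1/3})$.
2. The conclusion of Lemma 3 fails in a slot between $\max(\tau,1)$ and $t$. This has probability $O(N^{-2})$.

So the mean error is $O(\eta)$ on $S$, and it is $\mu_i$ outside $S$. Some choice of powers does at least as well as the average. ∎

### G. Proof for Proposition 1

**Upper bound.** Define $V$ as in Appendix C, so that $H(V)\le RN+4\ln N$. Put $a=N^{-1}\sum_i(1-2e_i^V)$. We may assume $a>0$. In the notation of Appendix B, $\rho_i^2=\mathbf E(2\pi_1-1)^2$, so $\rho_i\ge1-2e_i^V$. For $\rho_i>0$, optimizing $c$ in (8) gives

$$\mathbf E(2\pi_\theta-1)^2\ge\frac{\rho_i^2}{\rho_i^2+\theta(1-\rho_i^2)}.$$

Combine this with (5) and $\ln2-h(x)\ge(2x-1)^2/2$. Integration over $\theta$ yields

$$H(V)\ge\sum_i\rho_i\,G(\rho_i),\qquad G(\rho)=\frac{\rho\ln(1/\rho)}{1-\rho^2},$$

where $G$ is extended continuously to $[0,1]$.

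The function $G$ is increasing, since $G(\exp(-s))=s/(2\sinh s)$. The indices with $\rho_i\ge a/2$ contribute at least $Na/2$ to $\sum_i\rho_i$. Hence

$$H(V)\ge\frac{Na^2}4\ln\frac2a.$$

For large $N$ this forces $a=O(\sqrt{R/\ln(1/R)})$. Conditionally on each value of $X_0$, the accuracy is at most $(1+a)/2+N^{-2}$. This proves the upper bound.

**Lower bound.** Choose an odd $k=O(R^{-1}\ln(1/R))$ with $\ln(k+1)/k<R$. Form $\lfloor N/k\rfloor$ groups of $k$ appliances. Give each member of group $j$ the power $5N\lambda(k+1)^{j-1}$, and give any remaining appliances the power $\lambda$. For large $N$, all these powers are at most $P_{\max}$.

Under Laplace noise, divide the noisy reading at time $1$ by $5N\lambda$ and round it. Except with probability $\exp(-N)$, its digits in base $k+1$ are the numbers of running appliances in the groups. Guess the majority state for each member of a group. When the digits are correct, this guess has accuracy

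$$\frac12+\frac{\mathbf E\,|{\rm Bin}(k,1/2)-k/2|}k=\frac12+\Omega(k^{-1/2})$$

on the grouped appliances. Fewer than $k$ appliances are ungrouped, so the lower bound follows for large $N$. ∎
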